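# Stable approximation of discrete metric spaces by trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single link clustering never increases the Lipschitz distance between two metrics on a finite set. This paper asks whether a construction that reproduces all tree metrics, as Buneman's does, can be stable in the same sense, up to a constant factor. The answer is governed by Hazewinkel's distance step-across-separation quotient, dsq. On the metrics with dsq at most $\kappa$, the best Lipschitz constant valid for all numbers of points is of exact order $\kappa$. The upper bound comes from a tree built level by level along the single link hierarchy (sections 3–5). The lower bound comes from a quasimorphism of the free group (section 6). For retractions of all metrics on $n$ points onto the tree metrics, the best constant lies between $c(\log n/\log\log n)^{1/2}$ and $Cn$, so no constant serves for all $n$ (section 7). Its exact growth in $n$ is left open.

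*Mathematics Subject Classification:* 05C05, 20F65, 54E35, 62H30.

*Key words & phrases:* tree metric, Lipschitz distance, Lipschitz retraction, single link clustering, Buneman tree, Gromov tree, quasimorphism.

## 1. The problem.

Suppose the distances in a finite metric space are known up to a small relative error. Can one assign a tree to such data, returning the right tree whenever there is one, so that the distances in the tree are also determined up to a small relative error? The notions needed to make this precise are all in Hazewinkel's essay [8].

### 1.1. Tree metrics

Let $M$ be a set of $n\ge2$ points. A *tree pseudometric* is a symmetric function $t:M\times M\to[0,\infty)$, zero on the diagonal, such that

$$t(x,y)+t(z,w)\le\max\{t(x,z)+t(y,w),\ t(x,w)+t(y,z)\}\tag{1.1.1}$$

for all $x,y,z,w$. If it is positive off the diagonal, it is a *tree metric*. The tree metrics are exactly the metrics induced on sets of vertices by trees with positive edge lengths, [4], [8, 9.1.3]. Write $\mathcal T$ for the set of tree metrics on $M$.

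### 1.2. Lipschitz distance

For two metrics on $M$ put, as in [8, section 4],

$$\delta(d,d')=\log\Big(\max_{x\ne y}\frac{d(x,y)}{d'(x,y)}\cdot\max_{x\ne y}\frac{d'(x,y)}{d(x,y)}\Big).\tag{1.2.1}$$

This ignores scalar factors. If $d$ and $d'$ have the same diameter, both maxima are at least 1, and so

$$|\log d(x,y)-\log d'(x,y)|\le\delta(d,d')\qquad(x\neq y).\tag{1.2.2}$$

### 1.3. Step-across separation

A *path* is a finite sequence of points, and its *steps* are the pairs of consecutive points. Let $u(x,y)$ be the least $r\ge0$ such that $x$ and $y$ are joined by a path with all steps of length at most $r$. This is the step-across separation, or single link ultrametric, of $d$. The classes of the equivalence relation $u\le r$ will be called *$r$-clusters*. Put

$$\operatorname{dsq}(d)=\max_{x\ne y}d(x,y)/u(x,y).\tag{1.3.1}$$

Then $1\le\operatorname{dsq}(d)\le n-1$. This number measures the amount of chaining in the data. By [8, 8.3.4 and 8.4.1], its logarithm is the Lipschitz distance from $d$ to the nearest ultrametric, and $u$ attains that distance.

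### 1.4. The question and the answer

For $\kappa\ge1$ consider the class of metrics on $M$ with $\operatorname{dsq}\le\kappa$. Consider all maps $F$ from this class to $\mathcal T$ that fix the tree metrics in the class. Let $L(n,\kappa)$ be the infimum of their Lipschitz constants with respect to $\delta$. The maps may depend on the names of the points in any way. For $\kappa\ge n-1$ they are simply the retractions of all metrics onto $\mathcal T$.

How large is $L(n,\kappa)$? I shall prove that there are absolute constants $c,C>0$ with

$$c\,\kappa\le\sup_n L(n,\kappa)\le C\,\kappa\qquad\text{for all }\kappa\ge1.\tag{1.4.1}$$

Thus the quantity that limits the accuracy of hierarchies also determines the attainable stability of general trees.

## 2. Motivation and earlier work.

### 2.1. Ultrametrics

The map $d\mapsto u$ preserves inequalities and commutes with scalar factors. It therefore does not increase $\delta$. So for ultrametrics one method is both optimal and 1-Lipschitz. In [8, 9.4 and 9.9] Hazewinkel notes that the Buneman tree depends continuously on the data, and asks whether it has functorial properties like those of single link clustering. The question of 1.4 is a quantitative relative of that one.

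### 2.2. Example

The Buneman tree has no finite Lipschitz constant, even on four points. Let $a,b,c$ be at mutual distance 2, and let $z$ be at distance $N\ge2$ from each of them. This metric $d$ is an ultrametric, so its Buneman tree reproduces it. Obtain $d'$ by raising the distance from $c$ to $z$ to $N+1$. Then $\delta(d,d')=\log(1+1/N)$ and $\operatorname{dsq}(d')=1+1/N$.

The Buneman tree of $d'$ is a star whose edges at $a,b,c$ have lengths $\frac12,\frac12,1$. The two outputs are therefore at Lipschitz distance at least $\log\frac32$ for every $N$. Gromov's tree based at $z$ (see 3.3) fails in the same way: for $d'$ it puts $a$ at distance 1 from $b$ and at distance 2 from $c$.

### 2.3. What is known and what is borrowed

Continuous retractions onto tree metrics were studied by Moulton and Steel [12]. For additive errors, the stability of single link clustering and of Gromov's tree [7] is treated in [5, 6], and the accuracy of Gromov's tree in quasi-trees in [9]. Additive estimates do not control relative errors in small distances, as 2.2 shows. Bădoiu, Indyk and Sidiropoulos [2] construct trees with controlled multiplicative distortion, but are not concerned with continuity. I have not found the question of 1.4 in the literature.

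The construction below uses Gromov's tree, which reduces tree fitting to the subdominant ultrametric; the same reduction underlies [1]. Working through the clusters at a geometric sequence of scales also occurs in [2]. The function $q$ of section 6 is due to Brooks [3], and the connection between such functions and approximate group actions on trees is developed by Manning [11]. Averaging over a group to rule out uniformly continuous retractions is familiar from Banach space theory, see [10].

## 3. Heights and the Gromov tree.

### 3.1. Definitions

Call a symmetric real function $\gamma$ on $Q\times Q$ *ultra* if

$$\gamma(x,y)\le\max\{\gamma(x,z),\gamma(z,y)\}\qquad\text{for all }x,y,z\in Q.\tag{3.1.1}$$

Negative values and nonzero diagonal values are allowed. Taking $y=x$ gives $\gamma(x,x)\le\gamma(x,z)$.

For a symmetric function $a$ with zero diagonal and a function $\varphi$ on $Q$, write

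$$a^\varphi(x,y)=a(x,y)-\varphi(x)-\varphi(y).$$

Say that $\varphi$ is a *height for $a$ on $Q$* if $a^\varphi$ is ultra on $Q$. Equivalently,

$$a(x,y)+\varphi(z)\le\max\{a(x,z)+\varphi(y),\ a(y,z)+\varphi(x)\}.\tag{3.1.2}$$

In particular $\varphi(z)-\varphi(x)\le a(x,z)$. The model is the distance to the root in a rooted tree.

**3.2. Lemma.** *(i) Let $a$ be a tree pseudometric on $M$, let $Y\subset M$ be nonempty, and let $c_y$, $y\in Y$, be real numbers. Then $x\mapsto\max_{y\in Y}\{a(x,y)+c_y\}$ is a height for $a$ on $M$.*

*(ii) Let $\varphi$ be a height for $a$ on a finite set $P$, and let $x\in P$. Then there is a $y\in P$ such that $a(x,y)-a(z,y)+\varphi(z)\ge\varphi(x)$ for all $z\in P$.*

*Proof.* (i) Each function $a(\cdot,y)+c_y$ satisfies (3.1.2), by (1.1.1). To verify (3.1.2) for their maximum, use the one that attains the maximum at $z$.

(ii) Choose $y$ to maximize $a^\varphi(x,y)$. Then $a^\varphi(z,y)\le\max\{a^\varphi(z,x),a^\varphi(x,y)\}=a^\varphi(x,y)$, which is the assertion. q.e.d.

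### 3.3. The Gromov tree

Let $b$ be symmetric on $M\times M$ with zero diagonal, let $h$ be any function on $M$, and put $g=b^h$. The *cost* of a path $z_0,\dots,z_m$, $m\ge0$, is the largest of all the numbers $g(z_i,z_i)$ and $g(z_{i-1},z_i)$. Let $g^*(x,y)$ be the least cost of a path from $x$ to $y$, and define

$$\Gamma(b,h)(x,y)=g^*(x,y)+h(x)+h(y).\tag{3.3.1}$$

Gromov's construction is the case where $b$ is a metric and $h$ is the distance to a base point.

**3.4. Lemma.** *$\Gamma(b,h)$ is a tree pseudometric, and*

$$\Gamma(b,h)(x,y)\le\max\{b(x,y),|h(x)-h(y)|\}.\tag{3.4.1}$$

*In the supremum norm,*

$$\|\Gamma(b,h)-\Gamma(b',h')\|\le\|b-b'\|+4\|h-h'\|.\tag{3.4.2}$$

*Proof.* We have $g^*(x,x)=-2h(x)$ and $g^*(x,y)\ge\max\{-2h(x),-2h(y)\}$. So $\Gamma(b,h)$ is nonnegative and vanishes on the diagonal. Concatenation of paths shows that $g^*$ is ultra.

An ultra function satisfies (1.1.1). Indeed, by symmetry we may assume that $g^*(x,z)$ is the smallest of the four values on the right. Then $g^*(x,y)\le g^*(y,z)$ and $g^*(z,w)\le g^*(x,w)$. The terms in $h$ cancel in (1.1.1), so $\Gamma(b,h)$ satisfies it too.

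The one-step path gives (3.4.1). Maxima and minima do not increase uniform errors, which gives (3.4.2). q.e.d.

## 4. From one level to the next.

### 4.1. Good trees

Fix a metric $d$ and put $\kappa=\operatorname{dsq}(d)$. Let $\eta=\eta(d)\ge0$ be the least number for which there is a tree pseudometric $t$ with

$$(1-\eta)d\le t\le d.\tag{4.1.1}$$

The minimum exists by compactness. Since $u$ is a candidate, $\eta<1$, and rescaling shows that $\eta=1-\exp(-\delta(d,\mathcal T))$. Fix one such $t$. It will be used only in the proofs; the construction uses just the number $\eta$.

Call a tree pseudometric $a$ on $M$ *good at level $r$* if

- (G1) $a(x,y)\le80\kappa r$ for all $x,y$;
- (G2) $|a(x,y)-t(x,y)|\le80\eta\kappa r$ whenever $u(x,y)\le r$;
- (G3) $a(x,y)\ge d(x,y)/21$ whenever $u(x,y)\le r$.

### 4.2. The construction

Clusters jump when $d$ varies, so they will enter only through the functions

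$$\lambda_\rho(x,y)=\min\{1,\max\{0,\ u(x,y)/\rho-1\}\}.$$

The function $\lambda_\rho$ is 0 where $u\le\rho$ and 1 where $u\ge2\rho$. Because $u$ is an ultrametric, $\lambda_\rho(x,y)$ does not change when $x$ moves inside a $\rho$-cluster.

Let $a$ be good at level $r$. Put

$$R=20r,\qquad W=80\kappa r=4\kappa R,\qquad E=\eta W,\qquad\bar d=\min\{d,W\}.$$

With $y$ and $z$ running over $M$, define

$$f(x)=\max_y\{\bar d(x,y)-W\lambda_{2R}(x,y)\},\tag{4.2.1}$$

$$h(x)=\max_y\min_z\{a(x,y)-a(z,y)+f(z)+2W\lambda_{r/2}(x,z)\},\tag{4.2.2}$$

$$b=(1-\lambda_{r/8})\,a+\lambda_{r/8}\,(\bar d+10E)+5W\lambda_R,\tag{4.2.3}$$

$$A=\Gamma(b,h).\tag{4.2.4}$$

The function $f$ is an approximate height on each large cluster. The function $h$ corrects it to an exact height for $a$ on each small cluster. The margin $10E$ prevents the new tree from disturbing the small clusters.

**4.3. Proposition.** *$A$ is good at level $20r$, and $A(x,y)=a(x,y)$ whenever $u(x,y)\le r/8$.*

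The proof takes up the rest of this section.

### 4.4. First estimates

Taking $y=x$ in (4.2.1) shows that $0\le f\le W$. Taking $z=x$ in (4.2.2) shows that $h\le f$, and (G1) for $a$ gives $h\ge-W$. Also $0\le b\le16W$. By Lemma 3.4, $A$ is a tree pseudometric bounded by $16W$. This proves (G1) at level $20r$.

Fix a $2R$-cluster $Q$, and let $Q'$ be the $4R$-cluster containing it. On $Q'$ we have $d\le\kappa u\le W$, so that $\bar d=d$ and $0\le d-t\le E$. For $x\in Q$ put

$$\varphi(x)=\max_{y\in Q'}\{t(x,y)-W\lambda_{2R}(x,y)\}.$$

By Lemma 3.2(i), $\varphi$ is a height for $t$ on $Q$. The terms of (4.2.1) with $y\notin Q'$ are at most 0, so they can be omitted. Hence $0\le\varphi\le f\le\varphi+E$ on $Q$.

Next,

$$|h-\varphi|\le2E\quad\text{on }Q.\tag{4.4.1}$$

The upper bound on $h$ follows from $h\le f$. For the lower bound let $P$ be the $r$-cluster of $x\in Q$, and choose $y\in P$ by Lemma 3.2(ii) applied to $t$ and $\varphi$. For $z\in P$ the expression in (4.2.2) is at least $\varphi(x)-2E$, by (G2). For $z\notin P$ it is at least $-W+2W\ge\varphi(x)$. This proves (4.4.1).

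On an $r/2$-cluster, (4.2.2) has the form $\max_y\{a(x,y)+c_y\}$. So by Lemma 3.2(i),

$$a^h\text{ is ultra on every }r/2\text{-cluster}.\tag{4.4.2}$$

Put $g=b^h$, and put $\gamma=t^\varphi$ on $Q$. Then $\gamma$ is ultra and $\gamma\le W$. Call a pair *long* if $u>r/4$ on it. On long pairs $\lambda_{r/8}=1$, and on all other pairs $|a-t|\le E$. So (4.2.3) and (4.4.1) give

$$g\ge\gamma-5E\quad\text{on all pairs in }Q,\tag{4.4.3}$$

$$g\ge\gamma+6E\quad\text{on long pairs in }Q,\tag{4.4.4}$$

$$g\le\gamma+15E\quad\text{on pairs in }Q\text{ with }u\le R.\tag{4.4.5}$$

Finally, $b\ge5W$ on a pair with just one point in $Q$. Hence

$$\text{a path that starts in }Q\text{ and leaves it costs at least }3W.\tag{4.4.6}$$

The next lemma says that a detour through other small clusters cannot avoid paying the margin.

**4.5. Lemma.** *Let $X\subset Q$ be an $r/2$-cluster and let $x\in X$. Let $z_0,\dots,z_m$, $m\ge1$, be a path in $Q$ with $z_0\in X$, no step of which has both ends in $X$. Then its cost is at least $G+5E$, where*

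$$G=\min\{\gamma(z_0,x),\gamma(z_0,z_m)\}.$$

*Proof.* By (4.4.4) it suffices to find a long step with $\gamma\ge G-E$. The first step leaves $X$, so it is long.

Suppose first that $\eta>1/4$. Then $2t(z_0,x)\le\kappa r\le E$. Since $\varphi(z_0)-\varphi(x)\le t(z_0,x)$,

$$\gamma(z_0,z_1)\ge\gamma(z_0,z_0)\ge\gamma(z_0,x)-2t(z_0,x)\ge G-E.$$

Now let $\eta\le1/4$, and suppose that all long steps have $\gamma<G$. Put

$$U=\{z\in Q:\gamma(z_0,z)<G\}.$$

As $\gamma$ is ultra, $\gamma<G$ on $U\times U$ and $\gamma\ge G$ on $U\times(Q\setminus U)$. We have $z_0\in U$, because $\gamma(z_0,z_0)\le\gamma(z_0,z_1)<G$. On the other hand $x,z_m\notin U$.

So some step goes from $U$ to $Q\setminus U$. It is not long, so it lies in an $r/4$-cluster $X'\subset Q$. By the hypothesis on the path, $X'$ is disjoint from $X$. Both $X$ and $X'$ meet $U$ and its complement. By the definition of clusters there are therefore $v,v'\in X$ and $w,w'\in X'$ with

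$$v,w\in U,\qquad v',w'\notin U,\qquad d(v,v')\le r/2,\qquad d(w,w')\le r/4.$$

Now $\gamma(v,w)$ is less than the smaller of $\gamma(v,v')$ and $\gamma(w,w')$. The path $v',v,w,w'$ shows that $\gamma(v',w')$ is at most the larger of the two. Adding these inequalities and cancelling $\varphi$ gives

$$t(v,w)+t(v',w')<t(v,v')+t(w,w')\le3r/4.$$

But $d(v,w)$ and $d(v',w')$ both exceed $r/2$, since $w,w'\notin X$. As $t\ge\frac34d$, the left side exceeds $3r/4$. This is a contradiction. q.e.d.

### 4.6. Completion of the proof of Proposition 4.3

*Accuracy.* Let $x,y\in Q$ with $u(x,y)\le R$. By (4.4.3), (4.4.6) and the ultra property of $\gamma$, every path from $x$ to $y$ costs at least $\gamma(x,y)-5E$. By (4.4.5) the one-step path costs at most $\gamma(x,y)+15E$. With (4.4.1) this gives

$$t(x,y)-9E\le A(x,y)\le t(x,y)+19E.\tag{4.6.1}$$

This proves (G2) at level $20r$.

*Small clusters are preserved.* Let $x,y$ be distinct points of an $r/2$-cluster $X\subset Q$. Cut a path from $x$ to $y$ into pieces at its visits to $X$. I claim that a piece from $p$ to $p'$ costs at least $a^h(p,p')$. There are three cases.

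- The piece is a single step in $X$. Then $b\ge a$ on that step, because $\bar d+10E\ge t+E\ge a$.
- The piece leaves $Q$. Then it costs at least $3W\ge a^h(p,p')$.
- Otherwise Lemma 4.5 applies, with $p'$ in the role of $x$. The piece costs at least $\gamma(p,p')+5E\ge a^h(p,p')$.

By (4.4.2) the whole path costs at least $a^h(x,y)$. Hence

$$A\ge a\quad\text{on }X\times X.\tag{4.6.2}$$

If $u(x,y)\le r/8$, then $b(x,y)=a(x,y)$, and the one-step path costs exactly $a^h(x,y)$. So $A(x,y)=a(x,y)$, as asserted.

*No collapse.* For $u(x,y)\le r/2$, property (G3) for $A$ follows from (4.6.2) and (G3) for $a$. Now let $x,y\in Q$ with $r/2<u(x,y)\le R$, and let $X$ be the $r/2$-cluster of $x$.

Given a path in $Q$ from $x$ to $y$, apply Lemma 4.5 to the part that begins at its last visit to $X$. The cost is at least

$$\min\{\gamma(x,x),\gamma(y,y)\}+5E\ \ge\ \min\{g(x,x),g(y,y)\}+E.$$

The last expression is at most $3W$, so it also bounds the cost of paths that leave $Q$. In addition, every path from $x$ to $y$ costs at least $\max\{g(x,x),g(y,y)\}$. Averaging these two bounds on $g^*(x,y)$ gives $A(x,y)\ge E/2$. By (4.6.1),

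$$d(x,y)\le t(x,y)+E\le A(x,y)+10E\le21A(x,y).$$

This proves (G3), and with it Proposition 4.3. q.e.d.

## 5. A stable tree for every metric space.

**5.1. Theorem.** *There is an absolute constant $C$ with the following property. For every finite set $M$ of at least two points there is a map $\Psi$ from the metrics on $M$ to $\mathcal T$ which fixes every tree metric, commutes with scalar factors and with permutations of $M$, and satisfies*

$$\delta(\Psi(d),\Psi(d'))\le C\max\{\operatorname{dsq}(d),\operatorname{dsq}(d')\}\,\delta(d,d'),\tag{5.1.1}$$

$$\delta(\Psi(d),d)\le C\operatorname{dsq}(d)\,\delta(d,\mathcal T).\tag{5.1.2}$$

*Proof.* All implied constants below are absolute.

*Definition of $\Psi$.* Put $r_k=20^k\operatorname{diam}(d)$ and $W_k=80\kappa r_k$ for $k\in\mathbb Z$. Choose $k_0$ such that $80r_{k_0}$ is less than all nonzero distances. The zero function $a_{k_0}$ is good at level $r_{k_0}$. Repeating 4.2 produces tree pseudometrics $a_k$, good at level $r_k$, for all $k>k_0$.

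These do not depend on $k_0$. Indeed, at a level $r$ with $80r$ below all nonzero distances, the four functions $\lambda$ in 4.2 equal 1 off the diagonal. Then $f=h=0$, and $A$ does not depend on $a$.

By Proposition 4.3, $a_k(x,y)$ no longer changes once $r_k\ge8u(x,y)$. So the sequence $a_k$ is eventually constant. Let $\Psi(d)$ be its final value. The formulas commute with scalar factors and with permutations.

*Accuracy.* For $x\ne y$, the least $k$ with $r_k\ge8u(x,y)$ has $r_k<160u(x,y)$. So (G2) and (G3) give

$$\Psi(d)\ge d/21,\qquad|\Psi(d)-t|\le12800\,\eta\kappa u.\tag{5.1.3}$$

Thus $\Psi(d)$ is a tree metric. If $d\in\mathcal T$, then $\eta=0$ and $\Psi(d)=t=d$. In general $|\Psi(d)-d|=O(\eta\kappa d)$ and $\eta\le\delta(d,\mathcal T)$. Together with $\Psi(d)\ge d/21$, this gives (5.1.2).

*Small perturbations.* Suppose that $e^{-\varepsilon}d\le d'\le e^\varepsilon d$ with $\varepsilon\le1$. Run both constructions from a common $k_0$, marking the second by primes.

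In passing from $d$ to $d'$, the numbers $u(x,y)$ and $r_k$ change by a factor of at most $e^\varepsilon$, and $\kappa$ by a factor of at most $e^{2\varepsilon}$. The number $\eta$ changes by at most $2\varepsilon$. So at level $k$ the functions $\lambda$ change uniformly by $O(\varepsilon)$, while $W$, $E$, $\bar d$ and $f$ change uniformly by $O(\varepsilon W_k)$.

Put $\Delta_k=\|a_k-a_k'\|$. By (4.2.2), (4.2.3) and (G1),

$$\|h-h'\|\le2\Delta_k+O(\varepsilon W_k),\qquad\|b-b'\|\le\Delta_k+O(\varepsilon W_k).$$

By (3.4.2) there is an absolute constant $C_1$ such that

$$\Delta_{k+1}\le9\Delta_k+C_1\varepsilon W_k.$$

Since $\Delta_{k_0}=0$ and $W_{k+1}=20W_k$, induction gives $\Delta_k\le C_1\varepsilon W_k$ for all $k$.

For $x\ne y$ take the least $k$ with $r_k\ge8e^2u(x,y)$. Both constructions have reached their final value on this pair at level $k$, and $W_k=O(\kappa u(x,y))$. So the two final values differ by $O(\varepsilon\kappa u(x,y))$. By (5.1.3) both are at least $u(x,y)/(21e)$. Hence

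$$\delta(\Psi(d),\Psi(d'))=O(\varepsilon\operatorname{dsq}(d)).\tag{5.1.4}$$

*Arbitrary pairs.* Put $\ell=\delta(d,d')$, and rescale so that $d'\le d\le e^\ell d'$. The metrics $d_\theta=\max\{e^{-\theta}d,d'\}$, $0\le\theta\le\ell$, join $d$ to $d'$. The step-across separation of $d_\theta$ is at least $\max\{e^{-\theta}u,u'\}$, so

$$\operatorname{dsq}(d_\theta)\le\max\{\operatorname{dsq}(d),\operatorname{dsq}(d')\}.$$

Divide $[0,\ell]$ into intervals of length at most 1 and add the estimates (5.1.4). This proves (5.1.1). q.e.d.

## 6. A lower bound for all methods.

For a permutation $\rho$ of $M$, the metric $(\rho d)(x,y)=d(\rho^{-1}x,\rho^{-1}y)$ will be called a *relabelling* of $d$. The obstruction to stability already appears among the relabellings of a single metric. It persists when the trees are allowed any fixed distortion.

**6.1. Theorem.** *For every integer $K\ge2$ there are constants $c_K>0$ and $C_K\ge10$ with the following property. Let $0<\varepsilon\le\eta\le1/10$, and let $\log n\ge C_K\varepsilon^{-1}\log(1/\varepsilon)$. Then there are a metric $d$ and a tree metric $t$ on $n$ points such that:*

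*(i) $\delta(d,t)\le4\eta$, and both $\operatorname{dsq}(d)$ and $\operatorname{dsq}(t)$ are at most $C_K\eta/\varepsilon$.*

*(ii) If $F$ assigns to every relabelling $d'$ of $d$ a tree metric with $\delta(F(d'),d')\le\log K$, then there are relabellings $d',d''$ with*

$$\delta(d',d'')\le4\varepsilon,\qquad\delta(F(d'),F(d''))\ge c_K\eta.$$

The proof occupies 6.2–6.6. The metric $d$ will be almost invariant under a free group. A stable choice of trees would be almost invariant too, on average, and position along these trees would then be nearly a homomorphism. The metric is built so that this is impossible.

### 6.2. The Brooks function

Consider the free group on $\alpha,\beta$, with identity $e$ and word length $|g|$. Let $q(g)$ be the number of occurrences of $\alpha\beta$ in the reduced word $g$, minus the number of occurrences of $\beta^{-1}\alpha^{-1}$. Then

$$q(g^{-1})=-q(g),\qquad|q(g)|\le|g|/2,\qquad|q(gh)-q(g)-q(h)|\le3.\tag{6.2.1}$$

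For the last inequality write $g=g'k$, $h=k^{-1}h'$ and $gh=g'h'$, each without cancellation. Each of the three junctions contributes at most 1.

### 6.3. The example

Put $S=20K^4$, $J=12K^2S$ and $m=\lceil S/\eta\rceil$, so that $S\le\eta m\le2S$. Put $N=\lceil B\varepsilon^{-1}\log(1/\varepsilon)\rceil$, where $B$ is so large that

$$N>2m,\qquad2J+N\le\varepsilon\exp(\varepsilon(N-1-2m)).\tag{6.3.1}$$

Since $2\varepsilon m\le4S$, the last expression is at least $\varepsilon^{1-B}\exp(-1-4S)$. Also $N\le2B\varepsilon^{-2}$ and $\varepsilon\le1/10$. So $B$ can be chosen depending only on $K$.

Let $M$ consist of the pairs $(g,i)$ with $|g|\le N$ and $i\in\{-J,\dots,J\}$. If $C_K$ is large enough, there are at most $n$ of them. Bring the number up to $n$ by adding extra copies of one pair with $|g|=N$. Put

$$\ell(g)=\exp(\varepsilon\max\{0,|g|-2m\}),\qquad\pi(g,i)=i+\eta q(g).$$

For distinct points $x=(g,i)$ and $y=(h,j)$ define

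$$d(x,y)=\ell(g)+\ell(h)+|j-i+\eta q(g^{-1}h)|,\tag{6.3.2}$$

$$t(x,y)=\ell(g)+\ell(h)+|\pi(y)-\pi(x)|.\tag{6.3.3}$$

The function $t$ is a tree metric: attach each point $x=(g,i)$ to the real line at $\pi(x)$ by its own edge of length $\ell(g)$. By (6.2.1), $d$ is symmetric and $|d-t|\le3\eta$. For three distinct points the triangle inequality for $t$ holds with at least 2 to spare, so $d$ is a metric. Since $t\ge2$ off the diagonal,

$$\delta(d,t)\le\log\frac{1+3\eta/2}{1-3\eta/2}\le4\eta.$$

Suppose $|g|\ge|h|$. For either metric, the step-across separation of $x$ and $y$ is at least $\ell(g)$. Their distance is at most

$$2\ell(g)+2J+\eta|g|\le2\ell(g)+2J+4S+(\eta/\varepsilon)\log\ell(g).$$

So both quotients dsq are at most $2+2J+4S+\eta/\varepsilon$. This proves (i), for $C_K$ large enough.

### 6.4. Two approximate symmetries

For $s\in\{\alpha,\beta\}$, let $\sigma_s$ be a permutation of $M$ that sends $(g,i)$ to $(sg,i)$ whenever $|g|<N$. These images include all points of word length at most $N-2$. So points of word length $N$ go to points of word length at least $N-1$. It follows that $\sigma_s$ changes every word length by at most 1, and every value of $\ell$ by a factor of at most $\exp\varepsilon$.

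If $|g|,|h|<N$, the last term of (6.3.2) is unchanged by $\sigma_s$. Otherwise that term is at most $2J+N$, and by (6.3.1) it is at most $\varepsilon$ times the sum of the first two terms, both before and after applying $\sigma_s$. In either case the distance changes by a factor of at most $\exp(2\varepsilon)$. Hence, for every permutation $\rho$,

$$\delta(\rho d,\rho\sigma_sd)=\delta(d,\sigma_sd)\le4\varepsilon.\tag{6.4.1}$$

### 6.5. Trees near the example

Call a word, or a point of $M$, *central* if its word length is at most $2m$. For central points $x,y$,

$$|\pi(x)-\pi(y)|\le d(x,y)\le|\pi(x)-\pi(y)|+3.\tag{6.5.1}$$

Central words satisfy $\eta|q(g)|\le2S$. Write $p_g=(g,-J)$ and $x_g=(g,0)$. Let $D$ be any tree metric with $d/K\le D\le Kd$. Two facts about $D$ are needed.

First, let $g,g',h,h'$ be central. Then

$$D(p_g,p_{g'})+D(x_h,x_{h'})\le2K(4S+3)\le14KS.$$

Each of the other two pairings of these four points has sum at least $2(J-4S)/K\ge16KS$. By the four-point condition those two sums are equal. That is,

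$$D(p_g,x_h)-D(p_g,x_{h'})=D(p_{g'},x_h)-D(p_{g'},x_{h'}).\tag{6.5.2}$$

Second, consider the central words $v=\beta^m\alpha^m$ and $w=(\alpha\beta)^m$. They have $q(v)=0$ and $q(w)=m$. I claim that

$$D(p_e,x_w)-D(p_e,x_v)\ge1.\tag{6.5.3}$$

Realize $D$ in a tree, and let $o$ be the point common to the three segments between $p_e$, $x_v$ and $x_w$. The two paths

$$p_e,\ (e,-J+1),\dots,(e,-1),\ x_v\qquad\text{and}\qquad x_v,\ (e,1),\dots,(e,\lfloor\eta m\rfloor),\ x_w$$

have steps of $D$-length at most $4K$. In a tree, the segments between consecutive points of a path cover the segment between its ends. So $o$ lies within $2K$ of a point $y$ of the first path, and within $2K$ of a point $y'$ of the second.

As $\pi(y)\le0\le\pi(y')$, (6.5.1) gives $|\pi(y)|\le d(y,y')\le4K^2$. Therefore

$$D(o,x_v)\le2K+K(4K^2+3)\le9K^3.$$

The left side of (6.5.3) equals $D(x_v,x_w)-2D(o,x_v)$. This is at least $S/K-18K^3\ge1$, which proves the claim.

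### 6.6. Averaging

Let $F$ be as in (ii). Rescale all its values to have the same diameter as $d$. Put

$$\omega=\max_{\rho,s}\ \delta\big(F(\rho d),F(\rho\sigma_sd)\big).$$

By (6.4.1) it suffices to prove that $\omega\ge c_K\eta$.

For each permutation $\rho$ put $D_\rho(x,y)=F(\rho d)(\rho x,\rho y)$. By (1.2.2) this tree metric lies between $d/K$ and $Kd$, so 6.5 applies to it. For central $g,h$ define

$$\Phi(g,h)=\frac1{n!}\sum_\rho D_\rho(p_g,x_h).$$

Each term is at most $H=K(J+4S+3)$.

Let $|g|,|h|<2m$. The numbers $D_\rho(p_{sg},x_{sh})$ and $D_{\rho\sigma_s}(p_g,x_h)$ are the values of $F(\rho d)$ and $F(\rho\sigma_sd)$ on the same pair of points. By (1.2.2) their logarithms differ by at most $\omega$, so the numbers differ by at most $H\omega$. As $\rho$ runs over all permutations, so does $\rho\sigma_s$. Hence

$$|\Phi(sg,sh)-\Phi(g,h)|\le H\omega.\tag{6.6.1}$$

Put $\psi(h)=\Phi(e,h)-\Phi(e,e)$. For $|h|<2m$, (6.5.2) gives

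$$\psi(sh)-\psi(s)=\Phi(s,sh)-\Phi(s,s).$$

Applying (6.6.1) to both terms on the right yields

$$|\psi(sh)-\psi(s)-\psi(h)|\le2H\omega.$$

The words $v$ and $w$ each consist of $m$ letters $\alpha$ and $m$ letters $\beta$. Removing the letters one at a time shows that $\psi(v)$ and $\psi(w)$ both lie within $4mH\omega$ of $m\psi(\alpha)+m\psi(\beta)$. With (6.5.3),

$$1\le\psi(w)-\psi(v)\le8mH\omega\le16SH\omega/\eta.$$

This proves (ii) with $c_K=1/(16SH)$, and completes the proof of Theorem 6.1. q.e.d.

## 7. The best Lipschitz constant.

**7.1. Theorem.** *There are absolute constants $c,C>0$ such that for all $n\ge16$ and $\kappa\ge1$,*

$$c\min\Big\{\kappa,\Big(\frac{\log n}{\log\log n}\Big)^{1/2}\Big\}\ \le\ L(n,\kappa)\ \le\ C\min\{\kappa,n\}.\tag{7.1.1}$$

*The upper bound holds for all $n\ge2$. In particular (1.4.1) holds, and the tree metrics are not a Lipschitz retract of all metrics with a constant independent of $n$.*

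*Proof.* The upper bound follows from Theorem 5.1 and $\operatorname{dsq}\le n-1$.

For the lower bound let $F$ be a map as in 1.4, with Lipschitz constant $L$. Let $c_3,C_3$ be the constants of Theorem 6.1 for $K=3$, and put

$$\mu=\min\Big\{\kappa,\Big(\frac{\log n}{10\log\log n}\Big)^{1/2}\Big\}.$$

We must show that $L$ is at least a constant times $\mu$. As $F$ fixes all ultrametrics, $L\ge1$. So we may assume that $\mu\ge C_3$ and $L\le\mu$.

Take $\eta=1/(10\mu)$ and $\varepsilon=C_3\eta/\mu$. Then $\varepsilon\le\eta\le1/10$, and

$$C_3\varepsilon^{-1}\log(1/\varepsilon)\le10\mu^2\log(\mu^2)\le\log n.$$

So Theorem 6.1 provides $d$ and $t$, both with $\operatorname{dsq}\le\mu\le\kappa$. Since $F(\rho t)=\rho t$ for every permutation $\rho$,

$$\delta(F(\rho d),\rho d)\le(L+1)\,4\eta\le4/5<\log3.$$

Part (ii) of that theorem now gives $c_3\eta\le4L\varepsilon$. That is, $L\ge c_3\mu/(4C_3)$. q.e.d.

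Methods that are required to fit well near the tree metrics are subject to a stronger bound.

**7.2. Corollary.** *Fix an integer $K\ge2$ and a number $\eta_0>0$. There are $c,C>0$ and $n_0$, depending only on these, such that the following holds for $n\ge n_0$. Let $F$ map the metrics on $n$ points to $\mathcal T$, with $\delta(F(d),d)\le\log K$ whenever $\delta(d,\mathcal T)\le\eta_0$. Then there are metrics $d',d''$ with*

$$\delta(d',d'')\le C\,\frac{\log\log n}{\log n},\qquad\delta(F(d'),F(d''))\ge c.$$

*Proof.* Apply Theorem 6.1 with $\eta=\min\{\eta_0/4,1/10\}$ and $\varepsilon=C_K\log\log n/\log n$. For large $n$ we have $\varepsilon\le\eta$ and $1/\varepsilon\le\log n$, so its hypotheses hold. q.e.d.

This applies to every rule that chooses a nearest tree metric in Lipschitz distance, or one that is nearest up to a fixed factor. So the combination of optimality and stability described in 2.1 has no counterpart for general trees, even if a constant factor is conceded in both.

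### 7.3. Open problems

**A.** For the class of all metrics on $n$ points, (7.1.1) leaves a wide gap. What is the true order of $L(n,n-1)$? Is it bounded by a power of $\log n$?

**B.** Can the factor $\operatorname{dsq}(d)$ be removed from the accuracy estimate (5.1.2) while keeping (5.1.1)? Corollary 7.2 does not exclude this, because dsq is unbounded on its examples.

**C.** The construction of $\Psi$ is explicit once the number $\delta(d,\mathcal T)$ is given, but I make no claim about the cost of finding that number. Is there a map with the properties of Theorem 5.1 that can be computed in polynomial time?
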